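# Which spins can a projectively equivariant network connect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projectively equivariant linear layer cannot change the spin of its input. We ask which changes of spin are possible for a continuous network of any architecture, and answer the question for all pairs of spins. Every half-integer spin can be mapped to spin 2, and every positive spin to spin 6. Maps to half-integer or odd spins can never lower the spin, and infinitely many ways of raising it are ruled out by congruences modulo 30. We also construct a network that pools arbitrarily large features into a single spin-6 feature that never vanishes. Its depth is logarithmic and its width and Lipschitz constant are polynomial in the input dimension. Polynomial growth of the Lipschitz constant is unavoidable.

---

Many geometric features, such as quantum states and homogeneous coordinates, are only defined up to a scalar. Bökman, Flinth and Kahl (2023) introduced *projectively equivariant* networks for such data and determined their linear layers. For the rotation group, these are the ordinary $\mathrm{SU}(2)$-equivariant layers, so by Schur's lemma they cannot connect different spins. The construction of non-linearities was left open.

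There is a difficulty here that does not arise for vector-valued features. The zero vector defines no projective point. A network therefore defines a map between projective spaces only if its output *never vanishes*. Tensor products give plenty of equivariant maps from one spin to another, but it is not clear when their zeros can be avoided. This leads to a question that comes before any choice of architecture:

> For which spins $\ell$ and $k$ is there a continuous, rotation equivariant map $\mathrm P(\mathcal V_\ell)\to \mathrm P(\mathcal V_k)$?

Our main result (Theorem 1.9) is the complete answer. In geometric terms, it determines when $n$ unordered points on a sphere can be turned into $m$ unordered points in a continuous and equivariant way. Any number of points can be turned into 12, and any odd number into 4. In contrast, 4 points cannot be turned into 6, nor 90 into 118.

The existence proof is topological and gives no useful bounds. In Section 2 we therefore give a second, quantitative construction for spin 6, and apply it to point clouds. The classical results we use are stated in Appendix A.

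## 1 Non-linear projective equivariance

All groups are compact Lie groups, all subgroups are closed and all maps are continuous. Representations are finite-dimensional and unitary or orthogonal, and we write $hv$ for the action. The unit sphere of $V$ is $S(V)$, the fixed set of a subgroup $K$ in a space $X$ is $X^K$, and the stabilizer of $x$ is $G_x$. For a character $\chi$ of $K$, we put
$$V^{K,\chi}=\{v\in V: hv=\chi(h)v \text{ for all } h\in K\}.$$
These are the spaces $U^\varepsilon$ of Bökman et al., but we will need them for all subgroups.

For $\ell=0,\frac12,1,\dots$, let $\mathcal V_\ell$ be the irreducible complex representation of $\mathrm{SU}(2)$ on binary forms of degree $2\ell$. Its weights are $-\ell,-\ell+1,\dots,\ell$. The group $\mathrm{SO}(3)$ acts on the complex projective space $\mathrm P(\mathcal V_\ell)$. By a *half-integer* we mean an element of $\frac12+\mathbb Z$. For integer $\ell$, we write $\mathcal R_\ell\subset\mathcal V_\ell$ for the real spherical harmonics.

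Up to conjugacy, a proper subgroup of $\mathrm{SO}(3)$ either lies in the stabilizer $\mathrm O(2)$ of an axis, or is the tetrahedral group $T$, the octahedral group $O$ or the icosahedral group $I$. We write $D_q$ for the dihedral group of order $2q$.

**Example 1.1** (Majorana, 1932). A binary form is determined up to a scalar by its roots on the Riemann sphere. Hence $\mathrm P(\mathcal V_\ell)$ is the space of unordered $2\ell$-tuples of points on $S^2$, with repetitions allowed. Repeating each point $d$ times gives an equivariant map $\mathrm P(\mathcal V_\ell)\to\mathrm P(\mathcal V_{d\ell})$.

**Example 1.2.** To lower the spin, one might sum the degree-$k$ spherical harmonics of the points. This is equivariant, but it vanishes on every spherical $k$-design. For large $\ell$, it therefore does not define a map to $\mathrm P(\mathcal V_k)$.

### 1.1 The homogeneity of a map

Let $V$ and $W$ be complex representations of a group $H$, with $\dim V\ge 2$. We begin with a non-linear counterpart of the main theorem of Bökman et al. It is a standard fact about equivariant line bundles, proved for convenience in Appendix B.1.

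**Lemma 1.3.** *Every equivariant map $\mathrm P(V)\to\mathrm P(W)$ is induced by a map $F:S(V)\to S(W)$ with*
$$F(zhv)=z^d\,\varepsilon(h)\,hF(v),\qquad z\in \mathrm U(1),\ h\in H,\tag{1}$$
*for some $d\in\mathbb Z$ and some character $\varepsilon$ of $H$.*

Conversely, every such $F$ induces an equivariant map. We call $d$ the *homogeneity*. Equation (1) implies
$$F\big(S(V^{K,\chi})\big)\subseteq S\big(W^{K,\chi^d/\varepsilon}\big)\tag{2}$$
for all $K$ and $\chi$. For $d\ne0$, existence comes down to counting dimensions.

**Proposition 1.4.** *Let $d\neq0$. A map $F$ satisfying (1) exists if and only if*
$$\dim V^{K,\chi}\le\dim W^{K,\chi^d/\varepsilon}\quad\text{for all subgroups }K\text{ and all characters }\chi\text{ of }K.\tag{3}$$

*Proof.* Choose a prime $p\nmid d$. The $p$-th roots of unity act freely on the two spheres in (2), through $z$ and $z^d$ respectively. The Borsuk–Ulam theorem (A2) gives (3).

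Conversely, let $\Gamma=\mathrm U(1)\times H$ act on $V$ by $zh$ and on $W$ by $z^d\varepsilon(h)h$. We need a $\Gamma$-map $S(V)\to S(W)$. The stabilizer of $v\in S(V)$ is $J=\{(\chi(h)^{-1},h):h\in K\}$, where $K$ is the stabilizer of the line $\mathbb Cv$ and $\chi$ is its character on that line. Thus (3) says that $\dim S(V)^J\le\dim S(W)^J$. A cell $\Gamma/J\times D^j$ of $S(V)$ consequently has $j\le \dim S(W)^J$, and by (A1) we can build the map one cell at a time. ∎

### 1.2 Maps of homogeneity zero

By (3) with $K=\{1\}$, a map that lowers the dimension has $d=0$. After twisting $W$ by $\varepsilon$, it is then a nowhere vanishing equivariant map $\mathrm P(V)\to W$.

More generally, let $U\ne0$ be a real representation of a group $G$. An equivariant map $X\to S(U)$ can only exist if
$$U^{G_x}\ne0\quad\text{for all }x\in X.\tag{4}$$
We call (4) the *stabilizer test*, and determine for which $U$ it is sufficient.

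**Definition 1.5.** $U$ is *admissible* if $U^K\ne0$ implies $U^{K'}\neq0$ whenever $K$ is normal in $K'\subseteq G$ and $K'/K$ is a finite cyclic group or a circle.

The following lemma is essentially due to Oliver (1976). We prove the version we need in Appendix B.2.

**Lemma 1.6.** *If $U$ is admissible, there is an equivariant map $\psi:S(U)\to S(U)$ whose restriction $\psi^K:S(U)^K\to S(U)^K$ is null-homotopic whenever $U^K\ne0$.*

**Proposition 1.7.** *The following are equivalent.*

(i) *$U$ is admissible.*

(ii) *Every compact smooth $G$-manifold that passes the stabilizer test has an equivariant map to $S(U)$.*

*Proof.* To prove (i) ⇒ (ii), decompose the manifold into cells as in (A1). Suppose that a map $\varphi$ is defined on a subcomplex, and let $G/K\times D^j$ be the next cell. By (4), $S(U)^K$ is non-empty, which settles the case $j=0$. For $j>0$, the obstruction to extending $\varphi$ is a map $S^{j-1}\to S(U)^K$. Its composition with $\psi$ is null-homotopic, so $\psi\circ\varphi$ extends. There are only finitely many cells.

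To prove (ii) ⇒ (i), suppose that $U^K\ne0=U^{K'}$ for a pair as in Definition 1.5. If $K'/K$ is a circle, a subgroup of large prime order has the same fixed vectors in $U^K$. If it is finite cyclic, we can pass to two consecutive groups in a maximal chain from $K$ to $K'$. We may thus assume $K'/K\cong\mathbb Z_p$, and this group acts freely on $S(U^K)$. Let it also act on $S(\mathbb C^n)$ by roots of unity. All stabilizers of $X=G\times_{K'}S(\mathbb C^n)$ are conjugate to $K$, so $X$ passes the test. An equivariant map $X\to S(U)$ would restrict to a $\mathbb Z_p$-map $S(\mathbb C^n)\to S(U^K)$. This contradicts (A2) for large $n$. ∎

### 1.3 Which projective spaces can be connected

**The rotation group.** Let $a_\ell$ and $b_\ell$ be the multiplicities in $\mathcal V_\ell$ of the trivial and the non-trivial character of $O$. Let $e_\ell$ be the multiplicity of either non-trivial character of $T$, and let $i_\ell=\dim \mathcal V_\ell^I$. The trivial character of $T$ has multiplicity $a_\ell+b_\ell$, and $I$ has no non-trivial characters. For integer $\ell$, these numbers are classical (see Patera et al., 1978):
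$$
\begin{aligned}
\sum a_\ell t^\ell&=\frac{1+t^9}{(1-t^4)(1-t^6)},&
\sum b_\ell t^\ell&=\frac{t^3+t^6}{(1-t^4)(1-t^6)},\\
\sum e_\ell t^\ell&=\frac{t^2+t^5}{(1-t^2)(1-t^6)},&
\sum i_\ell t^\ell&=\frac{1+t^{15}}{(1-t^6)(1-t^{10})}.
\end{aligned}\tag{5}
$$
In particular, $i_\ell>0$ exactly when $\ell$ lies in the additive monoid $\langle6,10,15\rangle$. The even numbers outside it are $2,4,8$ and $14$.

**Lemma 1.8.** *Let $X$ be a compact smooth $\mathrm{SO}(3)$-manifold without fixed points.*

(i) *For even $k\geq4$, an equivariant map $X\to S(\mathcal R_k)$ exists unless $k\in\{4,8,14\}$ and $X^I\ne\emptyset$.*

(ii) *If $X^{D_2}=\emptyset$, there is an equivariant map $X\to S(\mathcal R_2)$.*

*Proof.* (i) The group $\mathrm O(2)$ fixes the zonal harmonic in $\mathcal R_k$, and $a_k>0$. The only subgroups without a fixed vector are therefore $\mathrm{SO}(3)$ and, for $k\in\{4,8,14\}$, the conjugates of $I$. These groups are perfect, so $\mathcal R_k$ is admissible and Proposition 1.7 applies.

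(ii) View $\mathcal R_2$ as the traceless symmetric $3\times 3$ matrices, and let $\psi(A)$ be the normalized traceless part of $A^2$. This is defined on $S(\mathcal R_2)$, since three non-zero real numbers of equal modulus cannot sum to zero.

Every stabilizer $K$ in $X$ is conjugate to a subgroup of $\mathrm O(2)$. If $K$ contains a rotation of order at least 3, then $\mathcal R_2^K$ is a line, and $\psi^K$ is constant because $\psi$ is even. Otherwise $|K|\le2$, and (A3) gives $\deg\psi^K=\deg\psi^{\mathrm{SO}(2)}=0$. Hence $\psi^K$ is null-homotopic for all stabilizers $K$, and the first half of the proof of Proposition 1.7 goes through. ∎

We can now state the main result. A map to spin 0 always exists, and spin 0 maps to no other spin, so we leave these cases out.

**Theorem 1.9.** *Let $\ell,k>0$. The following table states exactly when a continuous $\mathrm{SO}(3)$-equivariant map $\mathrm P(\mathcal V_\ell)\to\mathrm P(\mathcal V_k)$ exists.*

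| | $k$ half-integer | $k$ odd | $k$ even |
|---|---|---|---|
| **$\ell$ half-integer** | $k\ge\ell$ | $k\ge2\ell$ | always |
| **$\ell$ odd** | never | $k\ge\ell$, except (E1) | always, except (E2) |
| **$\ell$ even** | never | never | always, except (E2) |

*The exceptions* (E1) *are the pairs with*

- *$k=\ell+2$ and $3\mid\ell$,*
- *$k=\ell+4$ and $\ell\equiv15$ or $25 \pmod{30}$,*
- *$k=\ell+8$ and $\ell\equiv15$ or $21\pmod{30}$,*
- *$k=\ell+14$ and $\ell\equiv15\pmod{30}$.*

*The exceptions* (E2) *are the pairs with*

- *$k=2$ and $\ell\ge3$,*
- *$k\in\{4,8,14\}$ and $\ell\in\langle6,10,15\rangle$.*

*Proof.* We apply Section 1.1 with $H=\mathrm{SU}(2)$, so that $\varepsilon=1$. We will use three observations.

(a) Applying (2) to a highest weight vector shows that $d\ell$ is a weight of $\mathcal V_k$. That is, $|d|\ell\le k$ and $k-d\ell\in\mathbb Z$.

(b) Under the preimage of $\mathrm O(2)$, the space $\mathcal V_\ell$ splits into the two-dimensional representations induced from its positive weights and, for integer $\ell$, the weight-zero line. The flips in $\mathrm O(2)$ act on this line by $(-1)^\ell$. Hence $\mathcal V_\ell$ embeds in $\mathcal V_k$ as a representation of this group whenever $\ell\le k$ are both half-integers, or integers of equal parity.

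(c) If $\ell$ is a half-integer, $D_2$ fixes no point of $\mathrm P(\mathcal V_\ell)$, since the lifts of its generators anticommute on $\mathcal V_\ell$. Only subgroups whose image lies in a conjugate of $\mathrm O(2)$ can then violate (3).

*Case 1: $k$ is a half-integer.* By (a), $\ell$ must be a half-integer and $d\ne0$, so $k\ge\ell$. Conversely, under these conditions (b) and (c) give (3) with $d=1$.

*Case 2: $k$ is even.* If $\ell$ is a half-integer, (c) and Lemma 1.8 give a map to $S(\mathcal R_k)$, and hence to $\mathrm P(\mathcal V_k)$.

Let $\ell$ be an integer. For $k\ge4$, Lemma 1.8 gives a map unless $i_k=0<i_\ell$. In that case $I$ has a fixed point in $\mathrm P(\mathcal V_\ell)$ but none in $\mathrm P(\mathcal V_k)$, so there is no map. For $k=2$, squaring and the identity handle $\ell=1$ and $\ell=2$. If $\ell\ge3$, then (a) forces $d=0$. The group $T$ fixes a point of $\mathrm P(\mathcal V_\ell)$, since $b_3>0$ and $e_\ell>0$ for $\ell\ge4$. As $\mathcal V_2^T=0$, this contradicts (2).

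*Case 3: $k$ is odd and $\ell$ is a half-integer.* Put $q=2\ell$, and suppose that a map exists with $k<q$. By (a), $d$ is even, and therefore zero. The regular $q$-gon on the equator is a $D_q$-fixed point of $\mathrm P(\mathcal V_\ell)$, so $\mathcal V_k^{D_q}\ne0$. But a vector fixed by the rotation of order $q>k$ has weight zero, and the flips act on it by $-1$. This is a contradiction.

Now let $k\ge q$. Multiplication by any non-zero form in $\mathcal V_\ell^{K,\chi}$ injects that space into $\mathcal V_{q}^{K,\chi^2}$. Since $q$ and $k$ are both odd, (b) and (c) give (3) with $d=2$.

*Case 4: $k$ is odd and $\ell$ is an integer.* Applying (2) to the weight-zero line gives $(-1)^{d\ell}=(-1)^k$. Hence $\ell$ and $d$ must be odd, and $k\geq\ell$ by (a). For odd $d$, every $\pm1$-valued character satisfies $\chi^d=\chi$, so (3) requires
$$a_\ell\le a_k,\qquad b_\ell\le b_k,\qquad i_\ell\le i_k.\tag{6}$$
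Conversely, for odd $\ell\le k$, the inequalities (6) imply (3) with $d=1$. Indeed, subgroups of $\mathrm O(2)$ are covered by (b), and $e_\ell\le e_k$ follows from the factor $1/(1-t^2)$ in (5).

It remains to decide when (6) fails. Let $r_{u,v}(j)$ be the number of ways to write $j$ as a non-negative integer combination of $u$ and $v$. For odd $\ell$, (5) gives
$$a_\ell=r_{2,3}\big(\tfrac{\ell-9}2\big),\qquad b_\ell=r_{2,3}\big(\tfrac{\ell-3}2\big),\qquad i_\ell=r_{3,5}\big(\tfrac{\ell-15}2\big).$$
For coprime $u,v$, we have $r_{u,v}(j)\le1$ for $j<uv$, and $r_{u,v}(j+uv)=r_{u,v}(j)+1$ for $j\ge0$. Put $s=(k-\ell)/2$. It follows that $r_{u,v}(j+s)<r_{u,v}(j)$ exactly when $j\geq 0$, the residue $j_0$ of $j$ modulo $uv$ is representable, and $j_0+s$ is not.

For $(2,3)$, the only non-representable number is 1, so $(j_0,s)=(0,1)$. This means $k=\ell+2$ and $\ell\equiv3$ or $9\pmod{12}$, which is the first line of (E1). For $(3,5)$, the non-representable numbers are $1,2,4,7$, so
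$$(j_0,s)\in\{(0,1),(3,1),(6,1),\ (0,2),(5,2),\ (0,4),(3,4),\ (0,7)\},$$
with $\ell\equiv15+2j_0\pmod{30}$. The first three pairs are contained in the first line of (E1). The others give the remaining lines. ∎

Spin 6 is thus the smallest positive spin that can be reached from all positive spins. Lemma 1.8 also applies to reducible inputs: every real or complex projective representation of $\mathrm{SO}(3)$ without a fixed point can be mapped to $\mathrm P(\mathcal V_6)$.

**Finite groups.** The same tools show which finite groups have such a target. Call a complex representation $W$ without invariant lines a *universal target* if there is an equivariant map $\mathrm P(V)\to\mathrm P(W)$ for every complex representation $V$ without invariant lines. Invariant lines are excluded because they allow constant maps.

**Corollary 1.10.** *A non-abelian finite group $G$ has a universal target if and only if its commutator subgroup $G'$ is perfect. In particular, for $n\ge3$, the group $S_n$ has one exactly when $n\ge5$.*

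*Proof.* Since $G/G'$ is abelian, $V$ has no invariant lines if and only if $V^{G'}=0$.

Let $G'$ be perfect, and let $W$ be the sum of the irreducible representations of dimension greater than one. By Frobenius reciprocity, $W^K=0$ exactly when $G'$ acts trivially on $\mathbb C[G/K]$, that is, when $K\supseteq G'$. If $K_1\supseteq G'$ and $K_1/K$ is cyclic, then $K\supseteq G''=G'$. Hence $W$ is admissible. A line in $V$ preserved by the perfect group $G'$ would be fixed pointwise, so $\mathrm P(V)$ passes the stabilizer test. Proposition 1.7 gives the map.

If $G'$ is not perfect, it has a non-trivial character $\chi$. The induced representation $V_0$ restricts to a sum of conjugates of $\chi$. It therefore has no $G$-invariant line, but does have a $G'$-invariant one. Given $W$, let $V$ be a multiple of $V_0$ with $\dim V>\dim W$. Any equivariant map $\mathrm P(V)\to \mathrm P(W)$ has $d=0$. Since $\varepsilon$ is trivial on $G'$, (2) gives $W^{G'}\neq0$, so $W$ has an invariant line. ∎

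## 2 A pooling architecture

The proof of Proposition 1.7 adds one layer for each cell of the input space. We now describe a much smaller network. In this section $G=\mathrm{SO}(3)$, $dg$ is the normalized Haar measure, and $D(g)$ is the orthogonal $13\times13$ matrix of $g$ on $\mathcal R_6$. Matrices carry the Frobenius norm.

Let $Z$ be a real representation of dimension $N\geq 3$ with $Z^G=0$. The first layer correlates the input with a template $t\in Z$, applies a sine and a cosine, and projects to spin 6:
$$F_t(x)=\int_G e^{\mathrm i\langle gt,x\rangle}D(g)\,dg.$$
We have $F_t(hx)=D(h)F_t(x)$. The real and imaginary parts of the columns are therefore 26 channels in $\mathcal R_6$.

Adding channels would create zeros, so we merge them with a gate instead. Lemma 1.8 gives an equivariant map $S(\mathcal R_6\oplus\mathcal R_6)\to S(\mathcal R_6)$. We make it smooth by approximating it with a polynomial, averaging over $G$ and normalizing. Its positively homogeneous extension is an equivariant map
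$$\mu:\mathcal R_6\oplus\mathcal R_6\to\mathcal R_6,\qquad\|\mu(u,v)\|^2=\|u\|^2+\|v\|^2,$$
with some Lipschitz constant $\Lambda$. We fix $\mu$ once and for all.

Given templates $t_1,\dots,t_m$, the network $\Phi:Z\to\mathcal R_6$ computes the $26m$ channels and pads them with zeros to a power of two. It then merges them pairwise with $\mu$, in $\lceil\log_2 26m\rceil$ layers. It is exactly equivariant for every choice of templates.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every $Z$ as above, there are $m\le N^C$ templates for which $\Phi$ is $N^C$-Lipschitz and*
$$\|\Phi(x)\|\ge N^{-C}\quad\text{for all }x\in S(Z).$$

The proof is in Appendix B.3. The main difficulty comes from inputs that are almost, but not exactly, symmetric. We show that the approximate symmetries of any input approximately fix a common vector in $\mathcal R_6$. A random template then detects this vector with inverse polynomial probability.

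For the next statement, we measure distances in projective space by $\|vv^*-ww^*\|$, for unit vectors $v$ and $w$.

**Corollary 2.2.** *There is an absolute constant $C'$ such that, for all $\ell>0$, the least Lipschitz constant $L_\ell$ of an equivariant map $\mathrm P(\mathcal V_\ell)\to\mathrm P(\mathcal V_6)$ satisfies*
$$\sqrt{\ell/24}\le L_\ell\le(2\ell+1)^{C'}.$$

*Proof.* Put $n=2\ell+1$. The matrix $vv^*-\mathrm{id}/n$ has norm $\sqrt{1-1/n}$. It lies in the space $Z$ of traceless Hermitian matrices, which has $Z^G=0$ by Schur's lemma. Normalizing it and applying Theorem 2.1 gives the upper bound.

For the lower bound, let $f$ be equivariant and $L$-Lipschitz. Let $Q(v)$ be the orthogonal projector onto $f([v])$, for $v\in S(\mathcal V_\ell)=S^{4\ell+1}$. Then $Q$ is $\sqrt2L$-Lipschitz, and its differential has rank at most $\dim_{\mathbb R}\mathrm P(\mathcal V_6)=24$. By Schur's lemma, its mean is $\mathrm{id}/13$, so its variance is $12/13$. The Poincaré inequality on the sphere gives
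$$(4\ell+1)\cdot\tfrac{12}{13}\le\mathbb E\|dQ\|^2\le48L^2,$$
which implies the bound. ∎

### 2.1 Relation to earlier work

Bökman et al. (2023) treat linear layers. Cen et al. (2024) show that equivariant networks with certain output spins vanish on symmetric inputs, and the numbers $2,4,8,14$ appear in their list. This is the necessity of the stabilizer test, and Proposition 1.7 determines when it is sufficient. Lin et al. (2026) study how equivariant networks enlarge stabilizers, and use Borsuk–Ulam arguments to exclude maps that preserve them. Dym, Lawrence and Siegel (2024) prove that continuous canonicalization is often impossible.

That equivariant maps between representation spheres can lower the dimension is well known to topologists; see Bartsch (1992). The self-map of degree zero in Lemma 1.8(ii) goes back to Floyd and to Conner and Montgomery (1962), and its generalization to Oliver (1976). The sufficiency half of Proposition 1.7 is a direct application of their idea. The sufficiency half of Proposition 1.4 is a case of Corollary 3.3 of Błaszczyk, Marzantowicz and Singh (2017). The proof of Theorem 2.1 uses the Solovay–Kitaev argument and the random features of Rahimi and Recht (2007).

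To our knowledge, the classification in Theorem 1.9, the criterion in Corollary 1.10 and the polynomial bounds of this section are new.

### 2.2 A possible application: Readouts that never degenerate

A global equivariant feature of a point cloud can only be normalized continuously where it is non-zero. One spin-6 channel suffices to make this possible everywhere, whatever the size of the cloud.

**Corollary 2.3.** *For every $n\geq2$, there is a rotation equivariant polynomial map $(\mathbb R^3)^n\to\mathcal R_6$ that is invariant under permutations, translations and $x\mapsto-x$, and that vanishes only when all $n$ points coincide.*

*Proof.* It suffices to treat centered clouds. Let $Y_j:\mathbb R^3\to\mathcal R_j$ be the solid harmonics, and put $z(x)=\big(\sum_iY_{2s}(x_i)\big)_{s=1}^n$. Suppose that $z(x)=0$. For $\zeta\in\mathbb C^3$ with $\zeta\cdot\zeta=0$, the polynomial $y\mapsto(\zeta\cdot y)^{2s}$ is harmonic. Hence $\sum_i(\zeta\cdot x_i)^{2s}=0$ for $s=1,\dots,n$, and Newton's identities give $\zeta\cdot x_i=0$ for all $i$. Such $\zeta$ span $\mathbb C^3$, so $x=0$.

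Thus $\Phi(z(x)/\|z(x)\|)$ has the required symmetries and no zeros on the unit sphere of centered clouds. Approximate it by a polynomial and average over $\mathrm{SO}(3)\times S_n\times\{\pm1\}$. The result is an even polynomial without zeros on that sphere. Multiplying its homogeneous parts by powers of $\|x\|^2$ makes it homogeneous. ∎

For $n\geq12$, no number of channels of spins $1,\dots,5$ has this property. All of them vanish on an icosahedron with the remaining points at its center.

## 3 Conclusion

We determined all pairs of spins that a continuous projectively equivariant map can connect. The spin can only be lowered to an even value, and spin 6 can always be reached, at a polynomial cost.

Our results leave some questions open. We did not determine the optimal exponent in Corollary 2.2, and we have no closed formula for the gate $\mu$. The classification also concerns irreducible complex representations. For reducible ones, our methods settle non-zero homogeneity and admissible targets, but not every case.

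## References

- T. Bartsch. On the existence of Borsuk–Ulam theorems. *Topology* 31, 1992.
- Z. Błaszczyk, W. Marzantowicz, M. Singh. Equivariant maps between representation spheres. arXiv:1704.01656, 2017.
- G. Bökman, A. Flinth, F. Kahl. In search of projectively equivariant networks. *TMLR*, 2023.
- G. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.
- J. Cen, A. Li, N. Lin, Y. Ren, Z. Wang, W. Huang. Are high-degree representations really unnecessary in equivariant graph neural networks? *NeurIPS*, 2024.
- P. Conner, D. Montgomery. An example for SO(3). *Proc. Natl. Acad. Sci. USA* 48, 1962.
- C. Dawson, M. Nielsen. The Solovay–Kitaev algorithm. *Quantum Inf. Comput.* 6, 2006.
- T. tom Dieck. *Transformation Groups*. De Gruyter, 1987.
- A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemp. Math.* 19, 1983.
- N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
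- S. Illman. The equivariant triangulation theorem for actions of compact Lie groups. *Math. Ann.* 262, 1983.
- N. Lin, J. Cen, A. Li, W. Huang, H. Sun. Reducing symmetry increase in equivariant neural networks. arXiv:2608.12010, 2026.
- E. Majorana. Atomi orientati in campo magnetico variabile. *Nuovo Cimento* 9, 1932.
- R. Oliver. A proof of the Conner conjecture. *Ann. of Math.* 103, 1976.
- J. Patera, R. Sharp, P. Winternitz. Polynomial irreducible tensors for point groups. *J. Math. Phys.* 19, 1978.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

## A Technical background

**(A1) Equivariant cells** (Illman, 1983). A compact smooth $G$-manifold $X$ is built from finitely many cells $G/K\times D^j$, each attached along $G/K\times S^{j-1}$. Here $K$ is the stabilizer of a point of $X$, and $j\le\dim X^K$. An equivariant map to $Y$ extends over such a cell exactly when the induced map $S^{j-1}\to Y^K$ is null-homotopic. For $j=0$, this means $Y^K\ne\emptyset$.

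**(A2) Borsuk–Ulam** (see Dold, 1983). If $\mathbb Z_p$ acts freely on the spheres $S^a$ and $S^b$, and there is an equivariant map $S^a\to S^b$, then $a\le b$.

**(A3) Degree congruences** (tom Dieck, 1987, Chapter II). Let $\psi$ be a self-map of a representation sphere $S(U)$, equivariant under a finite group $\Gamma$ whose elements each fix a non-zero vector. Then
$$\sum_{\gamma\in\Gamma}\deg\psi^{\langle\gamma\rangle}\equiv0\pmod{|\Gamma|}.$$
If $\Gamma$ is instead a circle and $U^\Gamma\ne0$, applying this to subgroups of large prime order gives $\deg\psi=\deg\psi^\Gamma$. Degrees are taken in reduced homology. A self-map of a sphere, including $S^0$, is null-homotopic exactly when its degree is zero.

**(A4) Fixed points in orbits** (Bredon, 1972, Corollary II.5.7). For subgroups $K,J$ of $G$, the set $(G/J)^K$ consists of finitely many orbits of the normalizer $N(K)$.

**(A5) The Solovay–Kitaev step** (see Dawson and Nielsen, 2006). Metrize $\mathrm{SO}(3)$ by the rotation angle. There are absolute constants $\eta_0\in(0,1]$ and $C_0$ such that, if $B=B^{-1}$ is $\eta$-dense with $\eta\le\eta_0$, then the product set $B^5$ is $C_0\eta^{3/2}$-dense. We decrease $\eta_0$ so that $B^5$ is $\eta/5$-dense.

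## B Omitted proofs

### B.1 Lemma 1.3

The sphere $S(V)$ has dimension at least 3, so it is simply connected and every circle bundle over it is trivial. The given map is therefore induced by some $F_0:S(V)\to S(W)$. Let $\Gamma=\mathrm U(1)\times H$ act on $V$ by $zh$ and on $W$ by $h$. Then $F_0(\gamma v)=c(\gamma,v)\,\gamma F_0(v)$ for a continuous $\mathrm U(1)$-valued function $c$, and
$$c(\gamma\gamma',v)=c(\gamma,\gamma'v)\,c(\gamma',v).$$

Since $S(V)$ is simply connected, we can write $c(\gamma,v)=\alpha(\gamma)e^{\mathrm i\beta(\gamma,v)}$ in a unique way, with $\beta(\gamma,\cdot)$ real, continuous and of mean zero. Both $\alpha$ and $\beta$ depend continuously on $\gamma$. By uniqueness, $\alpha$ is a character of $\Gamma$, and
$$\beta(\gamma\gamma',v)=\beta(\gamma,\gamma'v)+\beta(\gamma',v).$$
Put $u(v)=\int_\Gamma \beta(\gamma,v)\,d\gamma$. Integrating the last identity over $\gamma$ gives $u(v)=u(\gamma'v)+\beta(\gamma',v)$. Hence $F=e^{\mathrm iu}F_0$ satisfies $F(\gamma v)=\alpha(\gamma)\gamma F(v)$. Every character of $\Gamma$ has the form $z^d\varepsilon(h)$. ∎

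### B.2 Lemma 1.6

Write $S=S(U)$. Let $J_1,\dots,J_r$ represent the conjugacy classes of stabilizers in $S$, ordered so that $i<j$ whenever $J_j$ is conjugate to a proper subgroup of $J_i$. The points with stabilizer conjugate to one of $J_1,\dots,J_i$ form a subcomplex $S_i$. We construct $\psi:S_i\to S$ by induction, such that
$$\deg\psi^K=0\quad\text{whenever }\emptyset\ne S^K\subseteq S_i.\tag{7}$$
Put $J=J_i$ and $\Gamma=N(J)/J$. The new cells $G/J\times D^j$ have $j\le\dim S^J$, so $\psi$ extends from $S_{i-1}$ to $S_i$ by (A1).

*Step 1. If $\Gamma$ is finite, we can arrange that $\deg\psi^J=0$.*

If $S^J=\{\pm u\}$, admissibility shows that every element of $N(J)$ fixes $u$. Then $u$ and $-u$ lie in different orbits, and we define $\psi(\pm gu)=gu$.

Now let $\dim S^J\geq 1$. For $1\ne\gamma\in\Gamma$, the fixed set of $\gamma$ in $S^J$ lies in $S_{i-1}$, and is non-empty by admissibility. By the induction hypothesis and (A3), $|\Gamma|$ divides $\deg\psi^J$.

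The group $\Gamma$ acts freely on the non-empty open subset $S^J\setminus S_{i-1}$ of $S^J$. Choose a closed ball in this set whose translates are disjoint. Changing $\psi$ in the interior of the ball alters the degree by any prescribed integer. The corresponding change on each translate alters it by the same integer, because $\gamma$ has the same effect on the orientations of domain and target. We can therefore make the degree zero. The modified $\Gamma$-map on $S^J$ agrees with the old one on $S^J\cap S_{i-1}$, and so determines a $G$-map on $S_i=S_{i-1}\cup GS^J$.

*Step 2. Condition (7) now holds.*

Let $\emptyset\ne S^K\subseteq S_i$. If $N(K)/K$ is infinite, it contains a circle $K'/K$. Then $S^{K'}\ne\emptyset$ by admissibility, and $\deg\psi^K=\deg\psi^{K'}$ by (A3). Replacing $K$ by $K'$ increases the dimension, so after finitely many steps we may assume that $N(K)/K$ is finite.

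By (A4), each $(G/J_j)^K$ is then finite, so only finitely many stabilizers contain $K$. Their fixed subspaces cover $U^K$. Hence $U^K=U^{J'}$ for one such stabilizer $J'$. The group $N(J')/J'\subseteq(G/J')^K$ is finite, and $J'$ is conjugate to some $J_j$ with $j\le i$. The degree vanishes by the induction hypothesis if $j<i$, and by Step 1 if $j=i$. ∎

### B.3 Theorem 2.1

For $x\in S(Z)$, put $\delta(g)=\|gx-x\|$. This function is subadditive and invariant under inversion, and $\int\delta^2\,dg=2$ because $Z^G=0$. All weights of $Z$ have modulus at most $N$. Hence $\delta(g)\le N\theta(g)$, where $\theta(g)$ is the rotation angle.

**Lemma B.1.** *There is an absolute constant $c\in(0,1)$ with the following property. For all $Z$ and $x\in S(Z)$, there is a unit vector $w\in\mathcal R_6$ such that $\langle w,gw\rangle\ge\frac12$ whenever $\delta(g)\le c/N$.*

*Proof.* We claim that there is an integer $r$ such that every closed set $A=A^{-1}\subseteq G$ containing the identity satisfies at least one of the following:

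1. $A^r$ is $\eta_0$-dense.
2. Some unit vector $w\in\mathcal R_6$ has $\langle w,gw\rangle\ge\frac12$ for all $g\in A$.

Otherwise, choose a counterexample $A_r$ for each $r$, and let $A$ be the Hausdorff limit of a subsequence. If $A$ generates a dense subgroup, some $A^s$ is $\eta_0/2$-dense. Then $A_r^r\supseteq A_r^s$ is $\eta_0$-dense for large $r$ in the subsequence. If not, $A$ lies in a proper closed subgroup. Such a subgroup fixes a unit vector in $\mathcal R_6$, since $\mathrm O(2)$, $O$ and $I$ do. The second alternative then holds for large $r$ in the subsequence. Both cases are contradictory, which proves the claim.

Put $c=1/(20r)$ and $A=\{g:\delta(g)\le c/N\}$. Suppose that $A^r$ is $\eta_0$-dense. Applying (A5) $\lceil\log_5N\rceil$ times shows that $A^{5Nr}$ is $1/N$-dense. Then $\delta(g)\le5Nr\cdot c/N+1=5/4$ for all $g$, which contradicts $\int\delta^2\,dg=2$. So the second alternative holds. ∎

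*Proof of Theorem 2.1.* We proceed in three steps.

*Step 1. The expected size of a feature.* Let $t$ be a centered Gaussian vector in $Z$ with covariance $\lambda^2\,\mathrm{id}$. Here $\lambda=bN^2$, and $b\geq 1/c$ is an absolute constant to be chosen. Fix $x\in S(Z)$. Since $\|g^{-1}x-h^{-1}x\|=\delta(gh^{-1})$,
$$M:=\mathbb E\,F_t(x)F_t(x)^*=\int_Ge^{-\lambda^2\delta(g)^2/2}D(g)\,dg.$$
This matrix is positive semidefinite. With $w$ from Lemma B.1, we get
$$\mathbb E\|F_t(x)\|^2=\operatorname{tr}M\ge\int_Ge^{-\lambda^2\delta(g)^2/2}\langle w,gw\rangle\,dg.$$

The integrand is non-negative where $\delta\le c/N$, and at least $-e^{-c^2b^2N^2/2}$ elsewhere. On the ball $\theta\le1/(\lambda N)$ we have $\delta\le1/\lambda\le c/N$, so there it is at least $\frac12e^{-1/2}$. A ball of radius $s\le1$ has measure $(s-\sin s)/\pi\ge s^3/20$. Therefore
$$\mathbb E\|F_t(x)\|^2\ge\frac1{70b^3N^9}-e^{-c^2b^2N^2/2}\ge\alpha:=\frac1{140b^3N^9},$$
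provided that $b$ is so large that $e^{-c^2y^2/2}\le y^{-9}/140$ for all $y\ge b$.

*Step 2. Choosing the templates.* We always have $\|F_t(x)\|^2\le13$. Hence $\|F_t(x)\|^2\ge\alpha/2$ with probability at least $\alpha/26$. Put $R=\lambda\sqrt{52N/\alpha}$. By Markov's inequality, $\|t\|>R$ with probability at most $\alpha/52$.

Call $t$ *good* for $x$ if $\|t\|\le R$ and $\|F_t(x)\|^2\ge\alpha/2$. This has probability at least $\alpha/52$. When $\|t\|\le R$, the map $F_t$ is $L$-Lipschitz, with $L=\sqrt{13}R$.

Put $\tau=\sqrt\alpha/(10L)$, and take a $\tau$-net of $S(Z)$ with at most $(3/\tau)^N$ points. Draw
$$m=\big\lfloor(52/\alpha)\,N\log(3/\tau)\big\rfloor+1$$
independent templates. Since $(3/\tau)^N(1-\alpha/52)^m<1$, there is an outcome in which every point of the net has a good template. Fix such an outcome, and replace all templates of norm greater than $R$ by zero. For every $x\in S(Z)$, some template then satisfies
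$$\|F_{t_i}(x)\|\ge\sqrt{\alpha/2}-L\tau\ge\sqrt\alpha/2.$$

*Step 3. Merging.* The gate preserves norms, so
$$\|\Phi(x)\|^2=\sum_{i=1}^m\|F_{t_i}(x)\|^2\ge\alpha/4.$$
Each merging layer is $\Lambda$-Lipschitz. Hence $\Phi$ has Lipschitz constant at most $\Lambda^{\lceil\log_226m\rceil}\sqrt m\,L$. The quantities $1/\alpha$, $L$ and $m$ are bounded by fixed powers of $N$, and $\Lambda$ is an absolute constant. This proves the theorem. ∎
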